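\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.3in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fNN}{f_{\mathrm{NN}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\title[Polynomial-Time Learning by the Mean-Field Flow]{Mean-Field Gradient Flow Learns Subspace-Sparse and Barron Functions with Gaussian Input in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

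\begin{document}

\begin{abstract}
We study the mean-field gradient flow of a two-layer ReLU network with standard Gaussian input in dimension $d$. All parameters are trained together at one constant rate, without noise or regularization. We prove that for every target of bounded $L^2$ norm, the loss at time $d^6$ is at most that of the best network of bounded weight norm, up to an error that vanishes as $d\to\infty$. In particular, the flow learns every subspace-sparse polynomial in time $d^6$, whatever its degree, its leap, or the fixed dimension of its subspace. We also show that no exponent below $1$ can replace $6$.
\end{abstract}

\maketitle

\section{Introduction}

Two-layer networks approximate functions of bounded Barron norm at a rate that does not depend on the input dimension \cite{barron,bach}. Up to a small error, this class contains every function of a few linear projections of the input. Whether gradient descent finds such approximations in reasonable time is much less clear. In the mean-field limit, training becomes a gradient flow on probability measures \cite{CB18,MMN}, so the question can be asked without the effects of finite width and finite data. Even then the flow has many suboptimal stationary points.

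One line of work asks which targets are learned in a time independent of the dimension $d$. On the hypercube, the answer is governed by the merged-staircase property \cite{Abbe22}. Chen and Ge \cite{ChenGe} treat Gaussian input and subspace-sparse polynomials $f^*(x)=h^*(x_V)$, where $x_V$ is the projection of $x$ onto a subspace $V$ of fixed dimension $p$. They show that a reflective property of $h^*$ prevents learning in bounded time. Under a nearly complementary condition they prove convergence for a procedure that trains the layers separately, averages $p$ runs, and changes the activation. This leaves open what the ordinary flow does, and what happens to the remaining targets when time may grow with $d$. Analyses of typical neurons suggest that a target of leap $k\geq3$ needs time about $d^{k/2-1}$ \cite{BAGJ,Abbe23,Mahankali}, with no bound on the exponent.

\medskip
\paragraph{\textbf{Our contribution and related works}}
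Our main result, Theorem~\ref{thm:main}, is that one exponent works for all targets. For ReLU networks with biases and Gaussian initialization, the unmodified flow $\rho_t$ satisfies
\[
\calE(\rho_t)\leq\inf_\rho\Big\{\calE(\rho)+\varepsilon_d\Big(1+\int|\theta|^2\rho(d\theta)\Big)\Big\},\qquad t\geq d^6,
\]
where $\calE$ is the square loss and $\varepsilon_d\to0$. No structure is assumed of the target, and nothing is assumed about the trajectory. Hence the flow learns all targets of bounded Barron norm and all subspace-sparse polynomials, reflective or not. Our second result, Theorem~\ref{thm:lower}, shows that plateaus of length nearly $d$ do occur.

The general convergence theorems of Chizat and Bach \cite{CB18,CB20}, Wojtowytsch \cite{Woj}, and Petit, Poon and Peyr\'e \cite{PPP} assume that the flow or its velocity potential converges, and they give no time bound. Quantitative results are known near a minimizer \cite{CCCF}, when the directions of the neurons move sufficiently slowly \cite{Chizat22}, and for special targets \cite{LMZ,Mahankali,ZXDF}. General multi-index targets are treated in \cite{BBP} for a two-timescale flow, whose time exponent grows with the leap. Other guarantees add diffusion \cite{MMN,NWS} or birth and death of neurons \cite{RJBV}.

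The closest result is that of Wei, Lee, Liu and Ma \cite{WLLM}. They obtain polynomial time at infinite width for a regularized flow into which uniformly distributed neurons are continually injected. We use their observation that exponential growth makes up for exponentially small mass in polynomial time. From \cite{CB18,Woj} we take the idea of playing this growth against a bound on the second moment, and from \cite{Woj} the use of that moment to pass from a small potential to a small loss. What is new is that the unmodified flow supplies the needed neurons by itself.

\medskip
\paragraph{\textbf{Technical challenges}}
By time $t$, the flow may have reduced the mass near a useful direction to $e^{-ct}$. Regrowing it takes time of order $t$, and the energy identity keeps the residual steady only on much shorter intervals. We therefore use neurons that are active on a polynomially small fraction of the inputs. They move so slowly that they are still available at late times. Two difficulties arise. First, such a neuron sees only a far tail of the input distribution, where an $L^2$ bound on the residual says little. We show that in high dimension most such tails reproduce the Laplace transform of the residual. Second, the neuron passes through a polynomial range of time scales as it speeds up, and the residual may oscillate on any of them. We handle this with a nested version of Riesz's rising sun lemma.

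\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} sets up the dynamics. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds on the training time, and Section~\ref{sec:conclude} discusses limitations. The appendices contain the full proofs.

\section{Preliminaries on Mean-Field Dynamics}\label{sec:prelim}

\paragraph{\textbf{Two-layer neural network}}
Let $x\sim\calN(0,I_d)$ and $X=(x,1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\calN(0,I_d))$, and $|\cdot|$ for the Euclidean norm. A neuron is $\theta=(a,v)$ with $v=(w,b)\in\bR^{d}\times\bR$. For a probability measure $\rho$ with finite second moment, set
\[
\fNN(x;\rho)=\int a\,(v\cdot X)_+\,\rho(d\theta),\qquad \calE(\rho)=\tfrac12\|f^*-\fNN(\cdot;\rho)\|^2 .
\]
The Barron norm of a function is, up to a constant factor, the smallest second moment of a measure that represents it. Targets $f^*$ are measurable and of polynomial growth. The growth constants may depend on $d$ in any way and are used only for well-posedness.

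For $\psi\in L^2$ let $G_\psi(v)=\langle\psi,(v\cdot X)_+\rangle$. Since $\bE[XX^\top]=I_{d+1}$, we have for $v\neq0$
\begin{equation}\label{eq:G}
\nabla G_\psi(v)=\bE[\psi\,\one_{\{v\cdot X>0\}}X],\qquad |\nabla G_\psi(v)|\leq\|\psi\|,\qquad G_\psi(v)=v\cdot\nabla G_\psi(v).
\end{equation}

\medskip
\paragraph{\textbf{Mean-field dynamics}}
Write $f_t=\fNN(\cdot;\rho_t)$, $r_t=f^*-f_t$ and $G_t=G_{r_t}$. The mean-field flow $\rho_t$ is the law of $\theta_t$, where $\theta_0\sim\rho_0$ and
\begin{equation}\label{eq:flow}
\dot a_t=G_t(v_t),\qquad \dot v_t=a_t\nabla G_t(v_t).
\end{equation}
This is the Wasserstein gradient flow of $\calE$. If $\rho_0$ is the empirical measure of $N$ neurons, it is the gradient flow of the finite network, with time rescaled by $N$.

As is usual for ReLU \cite{CB20,Woj}, we keep neurons away from $v=0$ through the initialization. We take $\rho_0$ \emph{balanced}, meaning that $|a|=|v|>0$ almost surely. The flow preserves this property, and the direction $\omega_t=v_t/|v_t|\in\bS^d$ satisfies
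\begin{equation}\label{eq:polar}
\dot\omega_t=\pm(I-\omega_t\omega_t^\top)\nabla G_t(\omega_t),\qquad \frac{d}{dt}\log|v_t|=\pm G_t(\omega_t),
\end{equation}
where $\pm$ is the sign of $a_0$. The \emph{Gaussian initialization} is $v\sim\calN(0,\frac1dI_{d+1})$ and $a=\pm|v|$, with an independent uniform sign.

\begin{lemma}\label{lem:basic}
For balanced $\rho_0$ with finite second moment, \eqref{eq:flow} has a unique global solution. With $\|\cdot\|_*$ denoting the norm of $L^2(\rho_0)$,
\[
\frac{d}{dt}\calE(\rho_t)=-\|\dot\theta_t\|_*^2,\qquad
\frac{d}{dt}\|a_t\|_*^2=2\langle r_t,f_t\rangle,\qquad
\|\theta_t\|_*\leq\|\theta_0\|_*+\sqrt{t\,\calE(\rho_0)}.
\]
\end{lemma}

\section{Necessary Training Time}\label{sec:lower}

The obstruction in \cite{ChenGe} concerns bounded time. For the flow \eqref{eq:flow}, a polynomial in one variable can already cause a plateau of almost linear length. Let $\mathrm{He}_k$ be the $k$-th Hermite polynomial.

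\begin{theorem}\label{thm:lower}
Let $k\geq7$ and $f^*(x)=\mathrm{He}_k(x_1)/\sqrt{k!}$, and use the Gaussian initialization, so that $\calE(\rho_0)=\frac12$. For all large $d$,
\[
\calE(\rho_t)\geq\tfrac12-C_kd^{-3},\qquad 0\leq t\leq\tfrac18d^{1-6/k}.
\]
\end{theorem}

Neurons with overlap $|\omega_1|\leq d^{-3/k}$ hardly move during this time. The others have so little mass that even exponential growth leaves them negligible. The details are in Appendix~\ref{app:A}.

\section{Sufficient Training Time}\label{sec:upper}

\subsection{Initialization and Convergence Guarantee}
We only need the initialization to put a little weight near every direction. A \emph{cap} is the intersection of $\bS^d$ with a closed ball centered on $\bS^d$.

\begin{assumption}\label{asp}
The measure $\rho_0$ is balanced and $\int|v|^2d\rho_0\leq2$. For both signs and every cap $B$ of radius $\exp(-d^{1/40})$,
\[
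\int_{\{\pm a>0,\ v/|v|\in B\}}|v|^2\,d\rho_0\geq\exp(-d^{31/30}).
\]
\end{assumption}

\begin{lemma}\label{lem:init}
The Gaussian initialization satisfies Assumption~\ref{asp} for all large $d$. So does the empirical measure of $N\geq\exp(d^{11/10})$ independent samples from it, with probability $1-o(1)$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $K>0$ there is a sequence $\varepsilon_d\to0$ with the following property. Suppose that $\|f^*\|\leq K$ and that Assumption~\ref{asp} holds. Then for every probability measure $\rho$ with finite second moment,
\[
\calE(\rho_t)\leq\calE(\rho)+\varepsilon_d\Big(1+\int|\theta|^2\rho(d\theta)\Big),\qquad\forall~t\geq d^6 .
\]
\end{theorem}

In particular, $\calE(\rho_{d^6})\to0$ uniformly over targets of bounded Barron norm. For the targets of \cite{ChenGe} we obtain the following.

\begin{corollary}\label{cor:sparse}
Fix $p$ and a measurable $h^*:\bR^p\to\bR$ of polynomial growth. Let $f^*(x)=h^*(U^\top x)$, where $U\in\bR^{d\times p}$ has orthonormal columns. Under Assumption~\ref{asp}, $\calE(\rho_{d^6})\to0$ as $d\to\infty$, uniformly in $U$.
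\end{corollary}

Linearized training cannot achieve this. At the Gaussian initialization the tangent kernel is rotation-invariant and has trace $O(d)$. Its eigenvalues on harmonics of degree $n$ are therefore $O(d^{1-n})$, and it needs time $\Omega(d^{n-1})$ to learn $x_1x_2\cdots x_n$.

\subsection{Proof Sketch for Theorem~\ref{thm:main}}
From now on the hypotheses of Theorem~\ref{thm:main} are in force, and
\[
T=d^6,\qquad W=d^{11/10},\qquad \ell=\log d,\qquad R=K+2,\qquad \bar r=\frac1T\int_0^Tr_t\,dt .
\]
Then $\|r_t\|\leq\|r_0\|\leq R$. We test the residual against the normalized exponentials
\[
e_\lambda(x)=\exp(\lambda\cdot x-|\lambda|^2),\qquad \lambda\in\bR^d,
\]
and write $q_\psi(\lambda)=\langle\psi,e_\lambda\rangle$ and $q_t=q_{r_t}$. Weighting the input distribution by $e_\lambda^2$ gives $\calN(2\lambda,I_d)$. It follows that
\begin{equation}\label{eq:q}
|q_\psi|\leq\|\psi\|,\qquad|\nabla q_\psi|\leq\|\psi\|,\qquad\|\nabla^2q_\psi\|_{\mathrm{op}}\leq2\|\psi\| .
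\end{equation}
Convexity and Lemma~\ref{lem:basic} reduce the theorem to a statement about the averaged residual.

\begin{proposition}\label{prop:weak}
Let $\Lambda_0>0$ and $\delta\in(0,1)$. If $d\geq d_0(K,\Lambda_0,\delta)$, then $|\langle\bar r,e_{\lambda_0}\rangle|<2\delta$ for all $|\lambda_0|\leq\Lambda_0$.
\end{proposition}

\paragraph{\textbf{Slow variation of the residual}}
Call $t^*\in[W,T]$ \emph{calm} if $\|r_t-r_s\|\leq d^{-2/3}$ for all $s,t\in[t^*-W,t^*+W]$. The energy identity implies that most times are calm.

\begin{lemma}\label{lem:calm}
The times in $[0,T]$ that are not calm have measure $o(T)$.
\end{lemma}

\paragraph{\textbf{Dormant neurons}}
Fix a unit vector $\nu\in\bR^d$. Consider a neuron with $a>0$ and $v$ proportional to $(\nu+\lambda/\tau,-\tau)$, where $\tau\asymp\sqrt\ell$ and the \emph{tilt} $\lambda\perp\nu$ is bounded. We measure its \emph{depth} by a variable $y\approx e^{\tau^2/2}$. For most $\nu$, the flow \eqref{eq:polar} is close to
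\begin{equation}\label{eq:model}
\dot y=-q_t(\lambda),\qquad\dot\lambda=\frac{\nabla q_t(\lambda)}{2y\log y},
\end{equation}
and the norm of the neuron grows at rate about $q_t(\lambda)/y$. If the tilt were frozen at $\lambda_0$, a positive value of $\langle\bar r,e_{\lambda_0}\rangle$ would bring neurons from depth of order $T$ to small depth at a positive fraction of all times. The tilt is not frozen, and it moves by order one on the way. However, it moves by gradient ascent on local time averages of $q_t$, so its motion does not destroy positivity. This leads to the central step.

\begin{proposition}\label{prop:wake}
Suppose that $\langle\bar r,e_{\lambda_0}\rangle\geq2\delta$ with $|\lambda_0|\leq\Lambda_0$, and that $d$ is large in terms of $K,\Lambda_0,\delta$. Then there are $t_\circ\in[0,T]$, $\psi\in L^2$ and a cap $B$ of radius $\exp(-d^{1/40})$ such that:
\begin{itemize}
\item[(i)] $\|r_t-\psi\|\leq d^{-2/3}$ for $t\in[t_\circ,t_\circ+W]$;
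\item[(ii)] every neuron with $a_0>0$ and $\omega_0\in B$ satisfies $G_\psi(\omega_{t_\circ})\geq\frac\delta2d^{-1/20}$ and $|v_{t_\circ}|\geq d^{-C}|v_0|$, where $C=C(K,\Lambda_0,\delta)$.
\end{itemize}
\end{proposition}

During $[t_\circ,t_\circ+W]$ these neurons grow by a factor $\exp(cd^{21/20})$. This outweighs their small initial mass and contradicts the moment bound in Lemma~\ref{lem:basic}, which proves Proposition~\ref{prop:weak}. The details are in Appendix~\ref{app:B}.

\section{Conclusion and Discussions}\label{sec:conclude}

With Gaussian input, the ordinary mean-field flow of a ReLU network competes with every network of bounded norm after polynomial time. The leap of a target therefore does not determine the training time at infinite width. The smallest exponent that works for all subspace-sparse polynomials lies between $1$ and $6$, and we do not know its value.

The result has three limitations. First, our proof gives only a very slow decay of $\varepsilon_d$, and it does not show that the loss tends to zero at fixed $d$. Second, it relies on exponentially rare neurons. It is thus a statement about the mean-field flow and exponentially wide networks. It gives no efficient algorithm, and it is consistent with the query lower bounds of \cite{Abbe23}. Third, it uses trained biases and the homogeneity of ReLU, so it does not cover the bounded activations of \cite{ChenGe}.

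\appendix

\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:lower}}\label{app:A}

We write $\varphi$ for the standard Gaussian density on $\bR$. We use two standard facts about the unit sphere of $\bR^m$. A coordinate of a uniform point exceeds $s$ in absolute value with probability at most $2e^{-ms^2/2}$. For $s\leq1$, the sphere is covered by at most $(3/s)^m$ caps of radius $s$.

\begin{lemma}\label{lem:slab}
Let $v\neq0$, $\xi\in\bR^{d+1}$ and $A=\{|v\cdot X|\leq|\xi\cdot X|\}$. Then, with $C$ absolute,
\[
\bE[(\xi\cdot X)^2\one_A]\leq C|\xi|^3/|v|,\qquad\bE[|X|^k\one_A]\leq C_{k,d}|\xi|/|v| .
\]
\end{lemma}

\begin{proof}
After a rotation, $v\cdot X$ depends only on $x_1$ and $\xi\cdot X$ only on $x_1,x_2$. Put $[s]=\sqrt{1+s^2}$ and $\vartheta=\arctan x_1$. Then $|\xi\cdot X|\leq|\xi|[x_1][x_2]$, $|X|\leq\prod_i[x_i]$, and $v\cdot X=|v|[x_1]\sin(\vartheta+\vartheta_0)$ for some $\vartheta_0$. Given $x_2$, the event $A$ confines $\vartheta$ to a set of length at most $\pi[x_2]|\xi|/|v|$. Both bounds follow, because $[x_1]^k\varphi(x_1)dx_1$ has a bounded density with respect to $d\vartheta$.
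\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By \eqref{eq:G}, $a^2-|v|^2$ is conserved. So \eqref{eq:flow} reduces to $\dot v=\pm|v|\nabla G_t(v)$, an equation in the space $L^2(\rho_0;\bR^{d+1})$. Two states $v,v'$ give networks that differ at $x$ by at most $|X|(\|v\|_*+\|v'\|_*)\|v-v'\|_*$. By Lemma~\ref{lem:slab}, the map $v\mapsto|v|\nabla G_\psi(v)$ is Lipschitz with constant $C_{k,d}\sup_x|\psi(x)|/|X|^k$. Hence the equation is Lipschitz on bounded sets and has a unique local solution. By \eqref{eq:polar}, $v_t$ never vanishes.

The map $\theta\mapsto a(v\cdot X)_+\in L^2$ is $C^1$ on $\{v\neq0\}$, with derivative $O(|\theta|)$. The two identities therefore follow from the chain rule. The first one and the Cauchy--Schwarz inequality give the moment bound, which gives global existence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants here depend on $k$. Let $\alpha=d^{-3/k}$ and $t\leq d\alpha^2/8$. By symmetry $f_0=0$, so $\|r_t\|\leq1$. Call a neuron typical if the first and last coordinates of its initial direction are at most $\alpha$ in absolute value. By \eqref{eq:polar}, the other neurons contribute at most $8e^{-d\alpha^2/2+2t}=o(\alpha^k)$ to $\|v_t\|_*^2$.

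We have $G_{f^*}(v)=|w|\,c_k(b/|w|)\,(w_1/|w|)^k$, where $c_k(s)=\langle f^*,(x_1+s)_+\rangle$ is smooth. Suppose that up to time $t$ every typical neuron has turned by at most $\alpha$ and has at most doubled its norm. Then $|G_{f^*}|\leq C\alpha^k$ and $|\nabla G_{f^*}|\leq C\alpha^{k-1}$ at the directions of these neurons. Hence $\langle f^*,f_t\rangle\leq C\alpha^k=Cd^{-3}$. The inequality $\calE(\rho_t)\leq\frac12$ gives $\|f_t\|^2\leq2\langle f^*,f_t\rangle$, so $|\nabla G_t|\leq Cd^{-3/2}$ at typical neurons.

By \eqref{eq:polar}, their directions and log-norms have therefore changed by at most $Cd^{-1/2}$, which is $o(\alpha)$ because $k\geq7$. By continuity, the supposition holds on the whole interval. Finally, $\calE(\rho_t)\geq\frac12-\langle f^*,f_t\rangle$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:B}

Fix $K,\Lambda_0,\delta$ and put $\Lambda=\Lambda_0+3R/\delta+1$. The constants $C$, and those implicit in $O(\cdot)$, depend only on $K,\Lambda_0,\delta$. The dimension $d$ is large, and all $o(\cdot)$ terms are uniform in $f^*$, $\rho_0$ and $\lambda_0$.

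\subsection{Proofs of Lemma~\ref{lem:init} and Lemma~\ref{lem:calm}}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $s=\exp(-d^{1/40})$. Cover $\bS^d$ by at most $(6/s)^{d+1}$ caps of radius $s/2$. Every cap of radius $s$ contains one of them. A Gaussian neuron has a given sign, norm $|v|\geq\frac12$ and direction in a given small cap with probability at least $p_0=\exp(-2d^{41/40})$. Since $\bE|v|^2=1+1/d$, the first claim follows.

By Chernoff's bound, each such event occurs for at least $Np_0/2$ of the samples, except with probability $e^{-Np_0/8}$. A union bound, together with Chebyshev's inequality for the second moment, gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calm}]
Let $s\leq t$ and $\Delta=\|\theta_t-\theta_s\|_*$. Expanding $\calE(\rho_t)\leq\calE(\rho_s)$ gives
\[
\tfrac12\|r_t-r_s\|^2\leq\langle r_s,f_t-f_s\rangle=\int\big(a_tG_s(v_t)-a_sG_s(v_s)\big)\,d\rho_0 .
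\]
With $\xi=v_t-v_s$, the integrand equals
\[
\dot\theta_s\cdot(\theta_t-\theta_s)+(a_t-a_s)\big(G_s(v_t)-G_s(v_s)\big)+a_s\big(G_s(v_t)-G_s(v_s)-\nabla G_s(v_s)\cdot\xi\big).
\]
The linearization error of the ReLU is at most $|\xi\cdot X|\one_{\{|v_s\cdot X|\leq|\xi\cdot X|\}}$. By Lemma~\ref{lem:slab} and $|a_s|=|v_s|$, the last term is at most $C|v_s|^{1/2}|\xi|^{3/2}$. H\"older's inequality yields
\begin{equation}\label{eq:var}
\|r_t-r_s\|^2\leq C\big(\|\dot\theta_s\|_*\Delta+\Delta^2+\|\theta_s\|_*^{1/2}\Delta^{3/2}\big).
\end{equation}
We have $\int_0^\infty\|\dot\theta_t\|_*^2dt\leq R^2/2$. By Markov's inequality, all $s\in[0,T]$ outside a set of measure $T/\ell$ satisfy
\[
\|\dot\theta_s\|_*^2+\frac1{2W}\int_s^{s+2W}\|\dot\theta_t\|_*^2\,dt\leq\frac{R^2\ell}{T}.
\]
For such $s$ and $t\leq s+2W$ we get $\Delta\leq C\sqrt\ell\,d^{-1.9}$. Also $\|\theta_s\|_*\leq Cd^3$. So \eqref{eq:var} is at most $C\ell d^{-1.35}=o(d^{-4/3})$, and $s+W$ is calm if it lies in $[0,T]$.
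\end{proof}

\subsection{Averaging over Far Half-Spaces}

For $\nu\in\bS^{d-1}$, let $\Pi_\nu$ be the orthogonal projection of $\bR^d$ onto $\nu^\perp$, and let $P_\nu\psi=\bE[\psi\mid\Pi_\nu x]$. Define
\[
\calD_\nu=\big\{(\tau,\lambda):\tfrac14\sqrt\ell\leq\tau\leq4\sqrt\ell,\ \lambda\perp\nu,\ |\lambda|\leq\Lambda\big\},\qquad v_{\tau,\lambda}=(\nu+\lambda/\tau,\,-\tau).
\]
The following two quantities measure the error in replacing $\psi$ by $P_\nu\psi$, and the Lipschitz constant of the gradient:
\[
\calA_\nu(\psi)=\sup\frac{|\nabla G_{\psi-P_\nu\psi}(v_{\tau,\lambda})|}{\varphi(\tau)},\qquad
\calB_\nu(\psi)=\sup\frac{|\nabla G_\psi(v)-\nabla G_\psi(v_{\tau,\lambda})|}{\varphi(\tau)\,|v-v_{\tau,\lambda}|}.
\]
The suprema run over $(\tau,\lambda)\in\calD_\nu$ and, for $\calB_\nu$, over $v$ with $\exp(-d^{1/4})\leq|v-v_{\tau,\lambda}|\leq1/d$.

\begin{lemma}\label{lem:average}
For $\nu$ uniform on $\bS^{d-1}$ and every $\psi\in L^2$,
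\[
\bE_\nu\calA_\nu(\psi)\leq C\ell^{3/2}d^{-1/10}\|\psi\|,\qquad\bE_\nu\calB_\nu(\psi)\leq C\ell^{3/2}\|\psi\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a Gaussian estimate.} Let $(\zeta,\zeta')$ be Gaussian with mean $(-\tau,-\tau')$ and covariance $I_2+O(1/\ell)$, where $\tau,\tau'\in[\frac14\sqrt\ell,4\sqrt\ell]$. Let $Z$ be $1$ plus the sum of the absolute values of at most six variables that are jointly Gaussian with $(\zeta,\zeta')$ and have second moment at most $1$. Let $A$ be either $\{\zeta>0\}$, in which case we set $\epsilon=1$, or $\{|\zeta|\leq\epsilon Z\}$ with $\epsilon\leq d^{-1/5}$. Define $A'$ and $\epsilon'$ likewise. We claim that
\begin{equation}\label{eq:pair}
\bE[Z^2\one_A\one_{A'}]\leq C\ell^3\varphi(\tau)\varphi(\tau')\,\epsilon\epsilon'+\exp(-d^{1/3}).
\end{equation}
At a point $(s,s')$ with $s,s'\geq-\ell^{-1/2}$, the density of $(\zeta,\zeta')$ is at most
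\[
C\exp\Big(-\tfrac12(1-C/\ell)\big((\tau+s)^2+(\tau'+s')^2\big)\Big)\leq C\varphi(\tau)\varphi(\tau')e^{-2|s|-2|s'|}.
\]
The conditional expectation of $Z^6$ at this point is at most $C(\sqrt\ell+|s|+|s'|)^6$. Moreover,
\[
\one_{\{|\zeta|\leq\epsilon Z\}}\leq Z^2\min(1,\epsilon^2/\zeta^2)\,\one_{\{\zeta\geq-\ell^{-1/2}\}}+\one_{\{Z\geq d^{1/5}\ell^{-1/2}\}} .
\]
Since $\int_\bR\min(1,\epsilon^2/s^2)ds=4\epsilon$ and $Z$ has Gaussian tails, \eqref{eq:pair} follows.

\emph{Step 2: linearization.} We use the classical $TT^*$ method for maximal functions. For either supremum, choose measurably in $\nu$ a maximizer and a unit vector $\xi\in\bR^{d+1}$ that attains the norm in the numerator. The supremum then equals $\langle\psi,F_\nu\rangle$ for a function $F_\nu$ written out below, with $\|F_\nu\|\leq Cd^8\exp(d^{1/4})$. For an independent copy $\nu'$,
\[
\bE_\nu\langle\psi,F_\nu\rangle\leq\|\psi\|\,\big(\bE_{\nu,\nu'}\langle F_\nu,F_{\nu'}\rangle\big)^{1/2}.
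\]
Primes denote the choices made for $\nu'$. By independence, the four numbers $\nu\cdot\nu'$, $\nu\cdot\lambda'$, $\nu'\cdot\lambda$ and $(\nu,0)\cdot\xi'$ are at most $\Lambda d^{-1/4}$ in absolute value, except with probability $8e^{-\sqrt d/2}$. The exceptional pairs contribute a negligible amount. For the other pairs, Step 1 applies to $\zeta=v_{\tau,\lambda}\cdot X$ and its primed analogue $\zeta'$.

\emph{Step 3: the bound on $\calB_\nu$.} With $\epsilon=|v-v_{\tau,\lambda}|$, we have
\[
F_\nu=\frac{(\one_{\{v\cdot X>0\}}-\one_{\{\zeta>0\}})\,\xi\cdot X}{\varphi(\tau)\,\epsilon},\qquad|F_\nu|\leq\frac{Z\,\one_{\{|\zeta|\leq\epsilon Z\}}}{\varphi(\tau)\,\epsilon}.
\]
Here $Z$ is built from $\xi\cdot X$, $(v-v_{\tau,\lambda})\cdot X/\epsilon$ and their primed analogues. By \eqref{eq:pair}, $\langle F_\nu,F_{\nu'}\rangle\leq C\ell^3$.

\emph{Step 4: the bound on $\calA_\nu$.} Now $F_\nu=(I-P_\nu)H$ with $H=\one_{\{\zeta>0\}}\,\xi\cdot X/\varphi(\tau)$. Thus
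\begin{equation}\label{eq:two}
\langle F_\nu,F_{\nu'}\rangle=\langle H,(I-P_\nu)H'\rangle-\langle H,(I-P_\nu)P_{\nu'}H'\rangle .
\end{equation}
Let $\tilde x=x+(g-\nu\cdot x)\nu$, where $g$ is an independent standard Gaussian. The first term is $\bE[H(x)(H'(x)-H'(\tilde x))]$. Build $Z$ from $g$, $\nu\cdot x$, $\xi\cdot X$ and $\xi'\cdot X$. Replacing $x$ by $\tilde x$ changes both $\zeta'$ and $\xi'\cdot X$ by at most $d^{-1/5}Z$. Hence
\[
\varphi(\tau')\,|H'(x)-H'(\tilde x)|\leq d^{-1/5}Z\,\one_{\{\zeta'>0\}}+2Z\,\one_{\{|\zeta'|\leq d^{-1/5}Z\}} .
\]
By \eqref{eq:pair}, the first term of \eqref{eq:two} is $O(\ell^3d^{-1/5})$.

For the second term, $P_{\nu'}H'$ is obtained from $H'$ by replacing the coordinate $\nu'\cdot x$ with a further independent Gaussian and averaging over it. After this replacement, $\zeta'$ and $\xi'\cdot X$ still have coefficient $O(d^{-1/4})$ along $\nu$, and $(\zeta,\zeta')$ still has covariance $I_2+O(1/\ell)$. So the same argument gives the same bound.
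\end{proof}

\subsection{The Equation of a Dormant Neuron}

Fix $\nu$ and write $v=(s\nu+u,b)$ with $u\perp\nu$. On $\{s>0,\ b<0\}$, the functions $\tau=-b/s$ and $\lambda=-bu/s^2$ are smooth coordinates for the direction of $v$, which is the direction of $v_{\tau,\lambda}$. Define the depth by
\[
y=\frac{e^{-|\lambda|^2}}{\tau^3\varphi(\tau)} .
\]
It increases with $\tau$ for $\tau\geq2$, so $(y,\lambda)$ are also coordinates on that range.

\begin{lemma}\label{lem:ode}
Put $E(\psi)=\ell^{-1/2}+\ell^2\calA_\nu(\psi)$ and $E_t=E(r_t)$. If $\omega\in\bS^d$ has coordinates in $\calD_\nu$ and $\|\psi\|\leq R$, then
\begin{equation}\label{eq:Gy}
G_\psi(\omega)=\frac{q_\psi(\lambda)+O(E(\psi))}{y},\qquad|\nabla G_\psi(\omega)|\leq\frac{C(1+E(\psi))}{y}.
\end{equation}
In the same region, the equation \eqref{eq:polar} for $\omega_t$ with sign $+$ reads
\begin{equation}\label{eq:ode}
\dot y=-q_t(\lambda)+O(E_t),\qquad\dot\lambda=\frac{\Pi_\nu\nabla q_t(\lambda)+O(E_t)}{2y\log y}.
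\end{equation}
\end{lemma}

\begin{proof}
Let $g=\nu\cdot x$ and $\tau_x=\tau-\lambda\cdot x/\tau$, so that $v_{\tau,\lambda}\cdot X=g-\tau_x$. For $z\geq0$,
\[
\varphi(\tau_x+z/\tau)=\varphi(\tau)\exp\Big(\lambda\cdot x-z-\frac{(\lambda\cdot x-z)^2}{2\tau^2}\Big).
\]
Consequently each of the three quantities
\[
\bE_g[g\one_{\{g>\tau_x\}}]=\varphi(\tau_x),\qquad\tau\,\bE_g[\one_{\{g>\tau_x\}}],\qquad\tau^2\,\bE_g[(g-\tau_x)_+]
\]
equals $\kappa\,e_\lambda(x)\big(1+O((1+(\lambda\cdot x)^2)/\ell)\big)$, where $\kappa=\varphi(\tau)e^{|\lambda|^2}=1/(\tau^3y)$. Integrate these against $P_\nu\psi$, and bound the contribution of $\psi-P_\nu\psi$ using $\calA_\nu(\psi)$ and \eqref{eq:G}. Since $\bE[\psi e_\lambda x]=\nabla q_\psi+2\lambda q_\psi$, we obtain at $v_{\tau,\lambda}$, with $E=E(\psi)$,
\begin{align*}
\partial_sG_\psi&=\kappa\,(q_\psi+O(E)),&\tau\,\partial_bG_\psi&=\kappa\,(q_\psi+O(E)),\\
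\tau^2G_\psi&=\kappa\,(q_\psi+O(E)),&\tau\nabla_uG_\psi&=\kappa\,(\Pi_\nu\nabla q_\psi+2\lambda q_\psi+O(E)).
\end{align*}
The last error is estimated by testing against unit vectors, so it does not depend on $d$. As $|v_{\tau,\lambda}|=\tau(1+O(1/\ell))$, this proves \eqref{eq:Gy}.

The coordinates are invariant under scaling of $v$. We may therefore evaluate $\dot v=|v|\nabla G_t(v)$ at $v_{\tau,\lambda}$, where $s=1$. This gives
\[
\dot\tau=-\dot b-\tau\dot s=-\tau^2\kappa\,(q_t+O(E_t)),\qquad
\dot\lambda=\tau\dot u-2\lambda\dot s-\lambda\dot b/\tau=\tau\kappa\,(\Pi_\nu\nabla q_t+O(E_t)).
\]
Now \eqref{eq:ode} follows from $\dot y/y=(\tau-3/\tau)\dot\tau-2\lambda\cdot\dot\lambda$ and $\tau^2=2\log y+O(\log\ell)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wake}}

Let $n$ be a large integer, to be chosen in terms of $K,\Lambda_0,\delta$. The constants $C$ do not depend on $n$, and $o(1)$ refers to $d\to\infty$ with $n$ fixed. Set
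\[
M=\big\lceil d^{(6-1/20)/n}\big\rceil,\qquad T_j=TM^{-j},\qquad\eta_j=\frac12\log\frac{\log T_j}{\log T_{j+1}} .
\]
Then $\frac12d^{1/20}\leq T_n\leq d^{1/20}$, $\eta_j\leq C/n$ for $j<n$, and $\sum_{j<n}\eta_j\leq3$. The \emph{cells of level $j$} are the intervals $[iT_j,(i+1)T_j]\subset[0,T]$ with $i$ an integer. For an interval $I$, let $r_I$ be the average of $r_t$ over $I$, and let $q_I=q_{r_I}$.

\medskip
\paragraph{\textbf{Step 1: nested record times}}
We build a tree of closed intervals $I$, each carrying a tilt $\lambda_I$. The root, at level $0$, is $[0,T]$ with tilt $\lambda_0$. Given $I$ at level $j<n$, put
\[
F(t)=\int_{\min I}^t(q_s(\lambda_I)-\delta)\,ds,
\]
and call $t\in I$ a \emph{record} if $F(t)\geq F(s)$ for all earlier $s\in I$. For each cell of level $j+1$, take the convex hull of the records in that cell. The hulls of positive length are the children of $I$. By induction, each cell contains at most one interval of its own level.

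Both endpoints of a child $J$ are records, so $q_J(\lambda_I)\geq\delta$. The running maximum of $F$ is constant on intervals without records. Therefore
\begin{equation}\label{eq:sun}
\sum_{J\text{ child of }I}|J|\,(q_J(\lambda_I)-\delta)=\max_IF\geq|I|\,(q_I(\lambda_I)-\delta).
\end{equation}
Give the child $J$ the tilt
\[
\lambda_J=\lambda_I+\eta_j\frac{\nabla q_J(\lambda_I)}{q_J(\lambda_I)} .
\]
All tilts have norm at most $\Lambda-1$. Take $n$ so large that $\eta_j\leq\delta/R$. Then \eqref{eq:q} gives $q_J(\lambda_J)\geq q_J(\lambda_I)$. Together with \eqref{eq:sun}, this shows that the sum of $|I|(q_I(\lambda_I)-\delta)$ over a level does not decrease with the level. At the root it is at least $\delta T$. Hence the intervals of level $n$ have total length at least $\delta T/R$.

\medskip
\paragraph{\textbf{Step 2: choice of a branch}}
Partition $[0,T]$ by the endpoints of all cells and tree intervals of level at most $j$. Let $r^{(j)}_t$ be the average of $r$ over the piece containing $t$. These partitions are nested, and each tree interval of level $j$ is a piece of the $j$-th one. By orthogonality,
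\[
\sum_{j<n}\int_0^T\|r_t^{(j+1)}-r_t^{(j)}\|^2dt\leq R^2T .
\]
Let $m_j(t)$ be the supremum of the averages of $\|r^{(j+1)}-r^{(j)}\|$ over subintervals of $[0,T]$ containing $t$. The Hardy--Littlewood inequality gives $\int_0^T\sum_jm_j^2\,dt\leq CT$. So for a suitable constant $C$, we have $\sum_jm_j(t)^2\leq C$ outside a set of measure $\delta T/(2R)$.

For each $j$, the points of level-$j$ intervals that lie within $T_j/\ell$ of their left endpoint have measure at most $T/\ell$. By Step 1 and Lemma~\ref{lem:calm}, we can thus find a calm time $t^*$ in a branch $I_0\supset\dots\supset I_n$ such that, with $t_j=\min I_j$ and $m_j=m_j(t^*)$,
\begin{equation}\label{eq:branch}
T_j/\ell\leq t^*-t_j\leq T_j\quad(0\leq j\leq n),\qquad\sum_{j<n}m_j\leq C\sqrt n .
\end{equation}
Set $\lambda_j=\lambda_{I_j}$, $t_\circ=t_n$ and $\psi=r_{I_n}$. Since $t^*$ is calm and $T_n\leq W$, claim (i) holds.

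We call $[t_j,t_{j+1}]$ \emph{stage $j$}. For $t\in[0,t_n]$ let $D(t)=T_n+t_n-t$. Then $t^*-t\leq D(t)$, $\log D\asymp\ell$, and
\begin{equation}\label{eq:D}
T_j/\ell\leq D(t_j)\leq2T_j,\qquad\int_{t_j}^{t_{j+1}}\frac{dt}{D(t)}\leq\frac{C\ell}{n}.
\end{equation}
Define a reference depth $\bar y$ by $\bar y(t_n)=T_n$ and $\dot{\bar y}=-q_t(\lambda_j)$ on stage $j$. Each $t_{j+1}$ is a record of $I_j$, so
\begin{equation}\label{eq:ybar}
\delta D(t)\leq\bar y(t)\leq RD(t),\qquad0\leq t\leq t_n .
\end{equation}

\medskip
\paragraph{\textbf{Step 3: the tilts nearly solve \eqref{eq:model}}}
We claim that
\begin{equation}\label{eq:consistent}
\int_{t_j}^{t_{j+1}}\frac{\nabla q_t(\lambda_j)}{2\bar y\log\bar y}\,dt=\lambda_{j+1}-\lambda_j+O(m_j/n)+o(1).
\end{equation}
Let $\xi=(\lambda_{j+1}-\lambda_j)/\eta_j$, so that $|\xi|\leq R/\delta$. Write $\nabla q_t(\lambda_j)=\xi\,q_t(\lambda_j)+Lr_t$. Here $L:L^2\to\bR^d$ is linear with norm at most $C$, and $Lr_{I_{j+1}}=0$ by the definition of $\lambda_{j+1}$. Since $\dot{\bar y}=-q_t(\lambda_j)$, the first part contributes
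\[
\tfrac12\xi\,\big(\log\log\bar y(t_j)-\log\log\bar y(t_{j+1})\big)=\eta_j\xi+o(1).
\]
For the second part, put $S(t)=\int_t^{t_{j+1}}Lr_s\,ds$. For $s\in I_j$,
\[
r_s-r_{I_{j+1}}=(r_s-r_s^{(j+1)})+(r_s^{(j+1)}-r_s^{(j)})+(r_{I_j}-r_{I_{j+1}}).
\]
The first difference integrates to zero over each piece of the $(j+1)$-th partition, and these pieces have length at most $T_{j+1}$. The other two differences are controlled by $m_j$, using the intervals $[t,t^*]$ and $I_{j+1}$ respectively. Thus
\[
|S(t)|\leq C\big(\min\{T_{j+1},D(t)\}+m_jD(t)\big).
\]
The weight $1/(2\bar y\log\bar y)$ is $O(1/(\ell D))$, and its derivative is $O(1/(\ell D^2))$. Integrating by parts and using \eqref{eq:D} and $m_j\leq2R$, we bound the second part by
\[
\frac C\ell+\frac C\ell\int_{t_j}^{t_{j+1}}\frac{\min\{T_{j+1},D\}+m_jD}{D^2}\,dt\leq\frac{C\log\ell}{\ell}+\frac{Cm_j}{n}.
\]
This proves \eqref{eq:consistent}.

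\medskip
\paragraph{\textbf{Step 4: choice of $\nu$}}
Nothing so far depends on $\nu$. By Lemma~\ref{lem:average}, \eqref{eq:D} and Markov's inequality, a uniform $\nu$ satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:nu}
\calA_\nu(\psi)+\int_0^{t_n}\frac{\calA_\nu(r_t)}{D(t)}dt\leq d^{-1/12},\qquad\int_0^{t_n}\frac{\calB_\nu(r_t)}{D(t)}dt\leq\ell^3,\qquad\max_j|\nu\cdot\lambda_j|\leq d^{-1/4}.
\end{equation}
Fix such a $\nu$. Since $D$ is decreasing, the errors in Lemma~\ref{lem:ode} satisfy, uniformly in $t$,
\begin{equation}\label{eq:errors}
E(\psi)=o(1),\qquad\int_t^{t_n}E_s\,ds=o(D(t)),\qquad\int_0^{t_n}\frac{E_s}{\ell D(s)}\,ds=o(1).
\end{equation}

\medskip
\paragraph{\textbf{Step 5: an exact trajectory}}
We solve \eqref{eq:ode} with the boundary conditions $\lambda(0)=\Pi_\nu\lambda_0$ and $y(t_n)=T_n$. Let $\beta_j=n^{-1/4}(1+C_1/n)^j$, where the constant $C_1$ is chosen below, before $n$. For large $n$ we have $\beta_{j+1}\leq2\beta_j$ and $3R\beta_n\leq\delta/2$. Let $\calC$ be the set of continuous paths $(y,\lambda):[0,t_n]\to\bR\times\nu^\perp$ such that on each stage $j$,
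\[
|\lambda(t)-\lambda_j|\leq\beta_j,\qquad|y(t)-\bar y(t)|\leq3R\beta_jD(t).
\]
This set is closed, bounded and convex. It is nonempty: take $y=\bar y$ and interpolate the points $\Pi_\nu\lambda_j$ linearly. By \eqref{eq:ybar}, paths in $\calC$ satisfy $\delta D/2\leq y\leq2RD$ and $|\lambda|\leq\Lambda$. Hence $\tau^2=(2+o(1))\log y$, and they stay in $\calD_\nu$.

Given a path in $\calC$, evaluate the exact right-hand sides of \eqref{eq:ode} along it. Integrate the first backward from $\tilde y(t_n)=T_n$ and the second forward from $\tilde\lambda(0)=\Pi_\nu\lambda_0$. We check that $(\tilde y,\tilde\lambda)\in\calC$.

Let $t$ lie in stage $j$. By \eqref{eq:D}, the stages after $j+1$ have total length $o(D(t))$. So \eqref{eq:q} and \eqref{eq:errors} give
\[
|\tilde y(t)-\bar y(t)|\leq(R\beta_{j+1}+o(1))D(t)\leq3R\beta_jD(t).
\]
On stage $i$, the vector $\nabla q_t(\lambda)/(2y\log y)$ has norm at most $C/(\ell D)$. It differs from the integrand of \eqref{eq:consistent} by at most $C\beta_i/(\ell D)$. Summing over the stages and using \eqref{eq:branch}--\eqref{eq:errors}, we get
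\[
|\tilde\lambda(t)-\lambda_j|\leq\frac Cn\sum_{i<j}(\beta_i+m_i)+\frac Cn+o(1)\leq\frac{C}{C_1}\beta_j+\frac{C}{\sqrt n}+o(1),
\]
with $C$ independent of $C_1$. Choose $C_1=2C$, then $n$ large, then $d$ large. The right-hand side is then at most $\beta_j$.

The vector field is jointly continuous in time and position. So the map $(y,\lambda)\mapsto(\tilde y,\tilde\lambda)$ is continuous and has equicontinuous image. By Schauder's theorem it has a fixed point. This is a solution $\omega_t^*$ of \eqref{eq:polar} with sign $+$.

Since $q_\psi(\lambda_{n-1})\geq\delta$ and $|\lambda(t_n)-\lambda_{n-1}|\leq\delta/(6R)$, the estimates \eqref{eq:Gy} and \eqref{eq:errors} give
\begin{equation}\label{eq:end}
G_\psi(\omega^*_{t_n})\geq\tfrac23\delta d^{-1/20},\qquad\int_0^{t_n}|\nabla G_t(\omega_t^*)|\,dt\leq C\ell .
\end{equation}

\medskip
\paragraph{\textbf{Step 6: nearby neurons}}
Let $B$ be the cap of radius $\exp(-d^{1/40})$ centered at $\omega_0^*$. Consider a neuron with $a_0>0$ and $\omega_0\in B$, and put $\Delta_t=|\omega_t-\omega_t^*|$. The gradient $\nabla G_t$ is invariant under scaling, and $|v_{\tau,\lambda}|\varphi(\tau)\leq C/D$ along $\omega^*$. Whenever $\exp(-d^{1/4})\leq\Delta_t\leq d^{-2}$, the definition of $\calB_\nu$ and \eqref{eq:polar} therefore give
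\[
\dot\Delta_t\leq\Big(\frac{C\calB_\nu(r_t)}{D(t)}+2|\nabla G_t(\omega_t^*)|\Big)\Delta_t .
\]
By \eqref{eq:nu}, \eqref{eq:end} and Gr\"onwall's inequality, $\Delta_t\leq\exp(C\ell^3-d^{1/40})\leq d^{-7}$ on $[0,t_n]$. The functions $G_\psi$ and $G_t$ are $R$-Lipschitz. Hence $G_\psi(\omega_{t_n})\geq\frac\delta2d^{-1/20}$ and $\int_0^{t_n}|G_t(\omega_t)|dt\leq C\ell$. Together with \eqref{eq:polar}, this proves (ii). \qed

\subsection{Proofs of Proposition~\ref{prop:weak}, Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse}}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Suppose that the bound fails. Replacing $(f^*,a)$ by $(-f^*,-a)$ preserves the hypotheses and changes the sign of $r_t$. We may therefore assume that $\langle\bar r,e_{\lambda_0}\rangle\geq2\delta$ and apply Proposition~\ref{prop:wake}.

Take a neuron as in (ii) and a time $t\in[t_\circ,t_\circ+W]$. Let $z=|(I-\omega_t\omega_t^\top)\nabla G_\psi(\omega_t)|$. By (i) and \eqref{eq:G},
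\[
\frac{d}{dt}G_\psi(\omega_t)\geq z^2-d^{-2/3}z\geq-d^{-4/3}.
\]
Throughout this interval it follows that
\[
\frac{d}{dt}\log|v_t|=G_t(\omega_t)\geq\frac\delta2d^{-1/20}-Wd^{-4/3}-d^{-2/3}\geq\frac\delta4d^{-1/20}.
\]
Assumption~\ref{asp} now gives
\[
\|v_{t_\circ+W}\|_*^2\geq d^{-2C}\exp\Big(\frac\delta2d^{21/20}-d^{31/30}\Big).
\]
For large $d$ this contradicts the bound $\|\theta_{t_\circ+W}\|_*^2\leq Cd^6$ from Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon_d'$ be the supremum of $|G_{\bar r}(\omega)|$ over $\omega\in\bS^d$ and all admissible $f^*$ and $\rho_0$. We first show that $\varepsilon_d'\to0$.

The functions $g\mapsto(sg+b)_+$ with $s^2+b^2=1$ form a compact subset of $L^2(\calN(0,1))$, and the exponentials span a dense subspace. So for each $\epsilon>0$ there are $\Lambda_0$ and $A$, independent of $d$, with the following property. Every $(\omega\cdot X)_+$ lies within $\epsilon$ in $L^2$ of a finite sum $\sum_ic_ie_{\lambda_i}$ with $|\lambda_i|\leq\Lambda_0$ and $\sum_i|c_i|\leq A$. By Proposition~\ref{prop:weak}, $\limsup_d\varepsilon'_d\leq R\epsilon+2\delta A$. Let $\delta\to0$ and then $\epsilon\to0$.

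Now let $f=\fNN(\cdot;\rho)$. Convexity of the square loss and Lemma~\ref{lem:basic} give
\[
\calE(\rho_t)-\calE(\rho)\leq\langle r_t,f-f_t\rangle=\langle r_t,f\rangle-\frac12\frac{d}{dt}\|a_t\|_*^2 .
\]
Average over $[0,T]$ and use that the loss is nonincreasing. For all $t\geq T$ we obtain
\[
\calE(\rho_t)-\calE(\rho)\leq\langle\bar r,f\rangle+\frac{\|a_0\|_*^2}{2T}\leq\varepsilon_d'\int|a||v|\,\rho(d\theta)+d^{-6}.
\]
The theorem follows with $\varepsilon_d=\varepsilon_d'+d^{-6}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Finite ReLU networks are dense in $L^2(\calN(0,I_p))$. Given $\epsilon>0$, choose one within $\epsilon$ of $h^*$ and compose it with $U^\top$. This gives a measure $\rho$ with $\calE(\rho)\leq\epsilon^2/2$, whose second moment does not depend on $d$ or $U$. The norm $\|f^*\|$ does not depend on them either. By Theorem~\ref{thm:main}, $\limsup_d\calE(\rho_{d^6})\leq\epsilon^2/2$, uniformly in $U$.
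\end{proof}

\end{document}
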